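\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\proba}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{On the Convergence of Max-Product at Every Degree:\\ A Sharp Threshold at Tail Index $1/\pi$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Message-passing algorithms for hard optimization problems tend to stop converging when constraints become dense. For the maximum weight independent set on sparse Erd\H{o}s--R\'enyi graphs, the classical guarantees end at mean degree $e$ for equal weights and at $2e$ for exponential weights. We show that heavy tails remove this restriction, and we determine how heavy they must be. For weights with $\proba(W>x)=(1+x)^{-\alpha}$, max-product converges to the optimum at every mean degree if and only if $\alpha\le1/\pi$. For $\alpha>1/\pi$ and large degree, no local algorithm recovers the optimum. The constant is universal: for all regularly varying weight densities, the limiting performance ratio of max-product jumps from $1/2$ to $0$ at tail index $1/\pi$. For randomized weights that decay as $e^{-\beta d}$ with the degree $d$, the threshold at mean degree $\lambda$ is $\beta\sim\pi\sqrt{2\ln\lambda/\lambda}$. Finally, a single weight law makes max-product converge on all bounded-degree graphs of large girth, whatever the degree bound.
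\end{abstract}

\section{Introduction}

Message passing is one of the main heuristics for hard combinatorial optimization. It is exact on trees, but on other graphs it may oscillate forever, and it tends to do so on the highly constrained instances for which good heuristics are most needed.

A standard test case is the \emph{maximum independent set} (MIS) problem, which asks for a largest set of pairwise non-adjacent nodes in a graph $G$. We write $\sigma(G)$ for its size. The \emph{performance ratio} of an algorithm is the size of its output divided by $\sigma(G)$. On the Erd\H{o}s--R\'enyi graph $G(n,\lambda/n)$, as $n\to\infty$ and then $\lambda\to\infty$, one has \cite{Frieze}
\begin{equation}\label{eq:frieze}
\sigma(G)/n=2\bigl(\ln\lambda-\ln\ln\lambda+O(1)\bigr)/\lambda .
\end{equation}
The degree-blind greedy algorithm reaches density $\ln(1+\lambda)/\lambda$ (see \cite{KMMS}), and no local algorithm has a limiting ratio above $1/2$ \cite{RV}.

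The max-product (MP) algorithm \cite{SSW} assigns weights to the nodes and looks for the independent set of maximum weight. Its known convergence guarantees are confined to small degrees. With equal weights, the threshold is the Karp--Sipser point $\lambda=e$ \cite{KS}. With exponential weights, Gamarnik, Nowicki and Swirszcz \cite{GNS} showed that the recursion converges exactly for $\lambda\le2e$, and Sanghavi and Shah \cite{SS} drew the consequences for MP. Gamarnik, Goldberg and Weber \cite{GGW} obtained correlation decay on all graphs of maximum degree $\Delta$, using a mixture of $\Delta$ exponential laws with widely separated rates. That law changes with $\Delta$. To our knowledge, no fixed law was known to work at all degrees, even on random graphs.

Umar, Barbier, Jonckheere and S\'aenz \cite{UBJS} recently reported a very different behavior. With weight $e^{-d}$ on nodes of degree $d$, their simulations of MP match the static degree greedy algorithm for $\lambda$ as large as $500$. Polynomially decaying weights hindered convergence. Their experiments raise two questions: which weights keep MP convergent deep inside the hard regime, and how well can it then perform?

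In this paper we answer both questions, for independent heavy-tailed weights and for randomized degree weights. At large degree, convergence is governed by the tail index of the weights, and the critical index is $1/\pi$. Below it, MP selects a set of density $(\ln\lambda+O(1))/\lambda$. Above it, the selected density collapses to $O(1/\lambda)$. The main tool is an inequality, derived from the scale invariance of the problem, that controls every period-two orbit of the recursion uniformly in $\lambda$.

Section~\ref{sec:alg} describes the algorithm and states the results for Erd\H{o}s--R\'enyi graphs (Theorems~\ref{thm:all}--\ref{thm:deg}). Section~\ref{sec:disc} discusses them. Section~\ref{sec:girth} turns to arbitrary graphs of large girth (Theorem~\ref{thm:girth}). The proofs are in the appendices.

\section{Max-product and its asymptotic analysis}\label{sec:alg}

\subsection{The algorithm}

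Each node $i$ carries a random weight $w_i>0$. In all our models the weights have a joint density, so the independent set $I^*$ of maximum weight is almost surely unique.

\paragraph{Messages and decisions.} Starting from $\gamma^0=0$, MP computes messages and beliefs by
\[
\gamma^{t+1}_{i\to j}=\Bigl[w_i-\sum_{l\in\partial i\setminus j}\gamma^t_{l\to i}\Bigr]_+,
\qquad b_i^t=w_i-\sum_{l\in\partial i}\gamma^t_{l\to i}.
\]
The update reverses order. Hence messages increase along even times and decrease along odd times, and the even ones stay below the odd ones. A node is \emph{selected} once $b_i^t>0$ at an odd time, and \emph{rejected} once $b_i^t<0$ at an even time. In either case its belief keeps that sign forever. Otherwise it is \emph{undecided}.

Suppose the ball of radius $t$ around $i$ induces a tree. Conditioning on $I^*$ outside the ball places the exact belief between $b_i^{t-1}$ and $b_i^t$. Any decision made at $i$ by time $t$ therefore agrees with $I^*$ \cite{GNS}.

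\paragraph{Asymptotic performance.} On $G(n,\lambda/n)$, let $s(\lambda)$ and $q(\lambda)$ be the expected fractions of selected and undecided nodes, as $n\to\infty$ and then $t\to\infty$. We say that MP \emph{converges} if $q(\lambda)=0$. A bounded number of iterations then recovers $I^*$ up to an arbitrarily small fraction of the nodes.

\paragraph{Density evolution.} For i.i.d.\ weights distributed as $W$, the messages on the limiting Poisson tree satisfy
\begin{equation}\label{eq:de}
\Gamma^{t+1}=[W-S^t]_+,\qquad S^t=\sum_{r=1}^{D}\Gamma_r^t,\qquad D\sim\mathrm{Poisson}(\lambda).
\end{equation}
Let $\Gamma^-\le\Gamma^+$ and $S^-\le S^+$ be the limits along even and odd times, respectively. Then
\[
\Gamma^\pm=[W-S^\mp]_+,\qquad s=\proba(\Gamma^->0),\qquad s+q=\proba(\Gamma^+>0).
\]

\subsection{Independent heavy-tailed weights}

Let $X$ be a standard exponential variable and $U$ an independent uniform variable on $(0,1)$, so that $U^{-1/\alpha}$ is Pareto of index $\alpha$.

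\begin{theorem}\label{thm:all}
Let the weights be i.i.d.\ copies of $W=XU^{-1/\alpha}Z$, where $Z>0$ is any random variable independent of $(X,U)$. If $0<\alpha\le1/\pi$, then MP converges for every $\lambda>0$. Moreover, for an absolute constant $C$,
\[
\ln(1+\lambda)\le\lambda s(\lambda)\le\ln(1+\lambda)+C .
\]
\end{theorem}

The next theorem shows that $1/\pi$ is sharp and does not depend on this product form. A \emph{local rule} is a measurable $\{0,1\}$-valued function of the weighted ball of some fixed radius around a node $i$. Its \emph{error} is the limit inferior, as $n\to\infty$, of the probability that it differs from $\mathbf 1_{\{i\in I^*\}}$.

\begin{theorem}\label{thm:univ}
Let the weights be i.i.d.\ with a density $p$ that is regularly varying at infinity with index $-1-\alpha$, where $\alpha>0$.
\begin{enumerate}[(a)]
\item If $\alpha<1/\pi$, then $\lambda s(\lambda)=\ln\lambda+O(1)$ and $\lambda q(\lambda)=O(1)$ as $\lambda\to\infty$.
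\item If $\alpha>1/\pi$, then $\lambda s(\lambda)=O(1)$ and $\liminf_{\lambda\to\infty}q(\lambda)>0$.
\item If $\alpha>1/\pi$ and $p>0$ on $(0,\infty)$, then for every sufficiently large $\lambda$ the infimum of the errors of all local rules is positive.
\end{enumerate}
\end{theorem}

The law $\proba(W>x)=(1+x)^{-\alpha}$ is covered by both theorems, by taking $1/Z$ to be a Gamma variable of shape $1+\alpha$. For this law, \emph{MP converges at every degree if and only if $\alpha\le1/\pi$, and this is also exactly when local rules can recover $I^*$ at every degree.}

\subsection{Degree-dependent weights}

We now take $w_i=X_i\,\omega(|\partial i|)$, where the $X_i$ are independent standard exponentials and the positive function $\omega$ may depend on $\lambda$. Set
\[
\beta_c=\pi\sqrt{2\ln\lambda/\lambda}.
\]

\begin{theorem}\label{thm:deg}
For each $\eps\in(0,1)$ there is $C$ such that the following hold for all sufficiently large $\lambda$.
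\begin{enumerate}[(a)]
\item If $\omega(d)=e^{-\beta d}$ with $\beta\ge(1+\eps)\beta_c$, then MP converges and $|\lambda s(\lambda)-\ln\lambda|\le C$.
\item If $1\le\omega(d)/\omega(d+1)\le e^{(1-\eps)\beta_c}$ whenever $|d-\lambda|\le\lambda^{2/3}$, then $\lambda s(\lambda)\le C$ and $q(\lambda)\ge1/C$.
\item For every $\omega$, we have $\lambda s(\lambda)\le\ln\lambda+C$.
\end{enumerate}
\end{theorem}

\section{Discussion of the results}\label{sec:disc}

\subsection{The origin of the threshold}

The value $1/\pi$ has a short heuristic explanation. A node has about $\lambda x^{-\alpha}$ neighbors of weight above $x$. If heavy nodes are selected roughly greedily, about $\ln(\lambda x^{-\alpha})$ of these neighbors send it a positive message. The incoming messages thus have intensity $\alpha\,dx/x$, whatever $\lambda$ is. Linearizing \eqref{eq:de} around this profile gives the integral operator with kernel $\alpha/(x+x')$. By Hilbert's inequality \cite{HLP}, its norm is $\pi\alpha$.

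This argument neither establishes the profile nor excludes oscillations of large amplitude. Lemma~\ref{lem:key} avoids both difficulties. Multiplying all weights by a constant leaves the relevant operator norm unchanged. For a heavy-tailed law this rescaling costs little probability, and it makes each node less likely to be blocked by its neighbors. Comparing the two effects bounds the norm by $\pi\alpha$, without solving the recursion.

Several ingredients are borrowed. The use of exponential laws and their mixtures comes from \cite{GNS,GGW}. The passage to logarithmic variables is standard for Hankel operators \cite{Howland}, and one step of Lemma~\ref{lem:key} is a form of Kingman's convexity \cite{Kingman}. Theorem~\ref{thm:univ}(c) uses the bivariate recursion of Aldous and Bandyopadhyay \cite{AB} and a resampling interpolation as in Gamarnik and Sudan \cite{GS}.

\subsection{Results for the performance ratio}

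We regard the selected nodes as the output of MP. By \eqref{eq:frieze}, in Theorems~\ref{thm:all}, \ref{thm:univ}(a) and~\ref{thm:deg}(a) the performance ratio is
\[
\frac12+\frac{\ln\ln\lambda+O(1)}{2\ln\lambda}.
\]
In Theorems~\ref{thm:univ}(b) and~\ref{thm:deg}(b) it tends to $0$. The approach to $1/2$ is therefore logarithmically slow, and its leading term comes from $\sigma(G)$. The gain of MP over degree-blind greedy is at most $O(1/\lambda)$ in density, and by Theorem~\ref{thm:deg}(c) no choice of $\omega$ improves this order.

Theorem~\ref{thm:deg} also accounts for the dichotomy observed in \cite{UBJS}. Every fixed exponential decay succeeds at large $\lambda$, and every fixed polynomial decay fails. Indeed, $\omega(d)=(1+d)^{-a}$ fails for all $0\le a\le(1-\eps)\pi\sqrt{2\lambda\ln\lambda}$. The experiments of \cite{UBJS} do not have the factors $X_i$. These factors break ties between nodes of equal degree, and our proof uses them.

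For $\alpha<1$, a few nodes carry most of the total weight, so approximating the optimal \emph{value} is easy. Our results concern the optimal \emph{set}, which is what matters when weights are introduced in order to find a large independent set.

\section{Convergence beyond random graphs: the case of large girth}\label{sec:girth}

At the price of a smaller tail index, the randomness of the graph can be removed.

\begin{theorem}\label{thm:girth}
There is an absolute constant $\alpha_0>0$ with the following property. Let $0<\alpha\le\alpha_0$, and give the nodes of any graph of maximum degree $\Delta$ i.i.d.\ weights distributed as $XU^{-1/\alpha}$. If the ball of radius $t$ around a node induces a tree, then the probability that this node is undecided after $t$ iterations is at most
\[
C_\alpha\,\Delta^{\lceil1/(2\alpha)\rceil}\,2^{-t}.
\]
\end{theorem}

On graphs of sufficiently large girth, $O_\alpha(\ln(\Delta/\eps))$ iterations therefore determine $I^*$ outside an expected fraction $\eps$ of the nodes. The weight law is the same for every $\Delta$.

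\section{Conclusion}

High degree alone does not prevent max-product from converging. On Erd\H{o}s--R\'enyi graphs of large degree, convergence depends on how widely the weights are spread, with a sharp transition at tail index $1/\pi$. Three questions remain open: whether Theorem~\ref{thm:girth} has an analogue up to $1/\pi$, whether a degree-independent law gives correlation decay on graphs with short cycles, and whether Theorem~\ref{thm:deg} has a counterpart without the factors $X_i$.

\begin{thebibliography}{99}\small
\bibitem{AB} D. Aldous and A. Bandyopadhyay. A survey of max-type recursive distributional equations. \emph{Ann. Appl. Probab.} 15, 2005.
\bibitem{BGT} N. Bingham, C. Goldie and J. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.
\bibitem{Frieze} A. Frieze. On the independence number of random graphs. \emph{Discrete Math.} 81, 1990.
\bibitem{GGW} D. Gamarnik, D. Goldberg and T. Weber. Correlation decay in random decision networks. arXiv:0912.0338.
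\bibitem{GNS} D. Gamarnik, T. Nowicki and G. Swirszcz. Maximum weight independent sets and matchings in sparse random graphs. Exact results using the local weak convergence method. \emph{Random Structures Algorithms} 28, 2006.
\bibitem{GS} D. Gamarnik and M. Sudan. Limits of local algorithms over sparse random graphs. \emph{Ann. Probab.} 45, 2017.
\bibitem{HLP} G. Hardy, J. Littlewood and G. P\'olya. \emph{Inequalities}. Cambridge University Press, 1934.
\bibitem{Howland} J. Howland. Spectral theory of operators of Hankel type I, II. \emph{Indiana Univ. Math. J.} 41, 1992.
\bibitem{KS} R. Karp and M. Sipser. Maximum matchings in sparse random graphs. \emph{FOCS}, 1981.
\bibitem{Kingman} J. Kingman. A convexity property of positive matrices. \emph{Quart. J. Math.} 12, 1961.
\bibitem{KMMS} M. Krivelevich, T. M\'esz\'aros, P. Michaeli and C. Shikhelman. Greedy maximal independent sets via local limits. \emph{Random Structures Algorithms} 64, 2024.
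\bibitem{RV} M. Rahman and B. Vir\'ag. Local algorithms for independent sets are half-optimal. \emph{Ann. Probab.} 45, 2017.
\bibitem{SS} S. Sanghavi and D. Shah. Tightness of LP via max-product belief propagation. arXiv:cs/0508097.
\bibitem{SSW} S. Sanghavi, D. Shah and A. Willsky. Message passing for maximum weight independent set. \emph{IEEE Trans. Inform. Theory} 55, 2009.
\bibitem{UBJS} A. H. Umar, J. Barbier, M. Jonckheere and M. S\'aenz. On the slow convergence to trivial solutions of algorithms for hard optimization problems. arXiv:2608.18910.
\end{thebibliography}

\appendix

\section{Operator estimates for the density evolution}\label{app:op}

We use the kernels
\[
\ell(x)=\frac1{1+e^{-x}},\qquad c(x)=\frac1{2\cosh(x/2)},\qquad k=\ell'.
\]
Thus $\ell(x)=e^{x/2}c(x)$, and $k$ is a probability density with $k(x)\le e^{-|x|}$. Their Fourier transforms satisfy
\begin{equation}\label{eq:fourier}
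0<\hat c(\xi)=\frac{\pi}{\cosh\pi\xi}<\pi\cdot\frac{\pi\xi}{\sinh\pi\xi}=\pi\hat k(\xi)\qquad(\xi\ne0).
\end{equation}

For a finite measure $m$ on $\R$, of mass $|m|$, let $\rho(m)$ be the norm of the operator $a\mapsto c*(am)$ on $L^2(m)$. This operator is compact and positive semidefinite, and its kernel is positive. For $m\neq0$, it therefore has a bounded positive eigenfunction with eigenvalue $\rho(m)$. Writing $c=c_1*c_1$ with $\hat c_1=\sqrt{\hat c}$, we also have
\[
\rho(m)=\sup\Bigl\{\int(c_1*b)^2\,dm:\ \|b\|_{L^2(dx)}=1\Bigr\}.
\]
Hence $\rho$ is monotone, homogeneous, subadditive, translation invariant and continuous along increasing sequences, and $\rho(m)\le|m|/2$.

The \emph{exponent} of a random variable $\Gamma\ge0$ is $\varphi(u)=\lambda(1-\E\exp(-e^u\Gamma))$. It increases from $0$ to $\lambda\proba(\Gamma>0)$ and is concave as a function of $e^u$. The associated Poisson sum $S$ satisfies $\E\exp(-e^uS)=e^{-\varphi(u)}$. Given exponents $\varphi^-\le\varphi^+$ and a finite nonzero measure $\mu$, we write
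\begin{gather*}
\delta=\varphi^+-\varphi^-,\qquad f^\pm=e^{-\varphi^\pm}\mu,\\
m=\Bigl(\int_0^1e^{-\varphi^--\tau\delta}\,d\tau\Bigr)\mu,\qquad N(u)=\mu((-\infty,u]).
\end{gather*}
Note that $f^--f^+=\delta m$.

\begin{lemma}\label{lem:key}
Suppose that $(\varphi^\pm)'\ge\kappa\,k*f^\mp-\eta$ holds $\mu$-almost everywhere, with $\kappa>0$ and $\eta\ge0$. Let $\alpha_*$ be the infimum of $A/(1-e^{-h})$ over all $A\ge0$ and $h>0$ such that $\mu(B)\le e^A\mu(B-h)$ for every Borel set $B$. Then
\[
\kappa\rho(m)<\pi(\alpha_*+\eta).
\]
\end{lemma}

\begin{proof}
Let $a>0$ be the top eigenfunction for $m$, with $\int a^2dm=1$. Put
\[
b=\frac{\delta}{e^\delta-1},\qquad\bar\tau=\frac{1-b}{\delta},
\]
extended by continuity at $\delta=0$. Then $f^+=bm$ and $f^-=(b+\delta)m$. Moreover $\bar\tau$ is the mean of the probability density proportional to $e^{-\tau\delta}$ on $[0,1]$. Define
\[
R(u,v)=b(v)+\bar\tau(u)\delta(v),\qquad\Psi(u)=\int k(u-v)R(u,v)\,m(dv),
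\]
so that $\Psi=(1-\bar\tau)\,k*f^++\bar\tau\,k*f^-$. We bound $\int\Psi a^2dm$ from both sides.

\emph{Upper bound.} Fix an admissible pair $(A,h)$. By concavity in $e^u$, every exponent satisfies $\varphi(u)-\varphi(u-h)\ge(1-e^{-h})\varphi'(u)$. Jensen's inequality in $\tau$ then gives
\[
m(\,\cdot-h)\ge e^rm,\qquad\text{where } r=-A+(1-e^{-h})(\kappa\Psi-\eta).
\]
Using translation invariance, and then the test function $ae^{-r/2}$, we get
\[
\rho(m)\ge\rho(e^rm)\ge\iint c(u-v)a(u)a(v)e^{(r(u)+r(v))/2}\,m(du)m(dv).
\]
The probability measure $\rho(m)^{-1}c(u-v)a(u)a(v)\,m(du)m(dv)$ has both marginals equal to $a^2m$. By Jensen's inequality, the right side is at least $\rho(m)\exp\int ra^2dm$. Thus $\int ra^2dm\le0$. Taking the infimum over $(A,h)$ yields
\begin{equation}\label{eq:upper}
\kappa\int\Psi a^2\,dm\le\alpha_*+\eta .
\end{equation}

\emph{Lower bound.} Expanding with $b=1-\bar\tau\delta$ gives the identity
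\[
R(u,v)R(v,u)-1=\bigl(\delta(v)b(u)-\delta(u)b(v)\bigr)\bigl(\bar\tau(u)-\bar\tau(v)\bigr).
\]
Both $b/\delta$ and $\bar\tau$ are decreasing functions of $\delta$, so the right side is nonnegative. Hence $a(u)^2R(u,v)+a(v)^2R(v,u)\ge2a(u)a(v)$. Symmetrizing and using \eqref{eq:fourier},
\[
\int\Psi a^2\,dm\ge\frac1{2\pi}\int\hat k\,|\widehat{am}|^2d\xi>\frac1\pi\cdot\frac1{2\pi}\int\hat c\,|\widehat{am}|^2d\xi=\frac{\rho(m)}\pi .
\]
Together with \eqref{eq:upper}, this proves the lemma.
\end{proof}

\begin{lemma}\label{lem:op}
Let $\nu$ be a finite measure on $\R$.
\begin{enumerate}[(i)]
\item For every $\eps>0$ and every interval $J$, we have $\nu(J)\le\rho(\nu)\bigl((1+\eps)|J|/\pi+C_\eps\bigr)$.
\item Suppose that, on the support of $\nu$, the functions $g_0,g_1,\dots$ are positive and uniformly bounded and satisfy $g_{t+1}\ge\ell*(g_t\nu)$. Then $\rho(\nu)\le1$.
\item Suppose that $\rho(\nu)\le r<1$, and that a bounded function $g\ge0$ satisfies $g\le\ell*(g\nu)+B\min(1,e^u)$ on $\R$, with $B\ge0$. Then $g(u)\le C_rBe^{u/2}$.
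\end{enumerate}
\end{lemma}

\begin{proof}
(i) Apply the Cauchy--Schwarz inequality for the positive definite kernel $c$ to $\nu|_J$ and to Lebesgue measure on the $H$-neighborhood of $J$. This gives
\[
\Bigl(\nu(J)\int_{-H}^Hc\Bigr)^2\le\rho(\nu)\nu(J)\cdot\pi(|J|+2H).
\]
Since $\int c=\pi$, it suffices to take $H$ large.

(ii) By monotone continuity we may assume that $\nu$ has compact support. Let $a$ be its top eigenfunction. The numbers $\int e^{-u/2}g_ta\,d\nu$ are positive and bounded, and each is at least $\rho(\nu)$ times the previous one.

(iii) Choose $v$ so that $\nu_0=\nu|_{(-\infty,v]}$ has mass at most $1/2$. Then $g\le\ell*(g\nu_0)+Me^{u/2}$ for some finite $M$. The map $g\mapsto\ell*(g\nu_0)$ has norm at most $1/2$ on bounded functions, and it sends $e^{u/2}$ to at most $e^{u/2}/4$. Iterating shows that $a=e^{-u/2}g$ is bounded.

Now $a\le c*(a\nu)+Be^{-|u|/2}$. By (i), unit intervals have bounded $\nu$-mass. So $e^{-|u|/2}$ and all translates of $c$ have uniformly bounded norms in $L^2(\nu)$. We first obtain $\|a\|_{L^2(\nu)}\le CB/(1-r)$, and then $\sup a\le C_rB$.
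\end{proof}

\begin{lemma}\label{lem:size}
Let $0<\eps\le1/10$ and $M\ge1$. Assume that
\begin{enumerate}
\item[\rm(H1)] $\rho(f^+)\le1+\eps$;
\item[\rm(H2)] $\psi\le\varphi^-\le\psi+M$ for some $\psi$ with $\psi(-\infty)=0$ and $0\le\psi'\le(1+\eps)\,k*f^+$.
\end{enumerate}
Then $\varphi^-(\infty)\le\ln(1+|\mu|)+C$, with $C=C(\eps,M)$.

Let $V(x)=\inf\{u:N(u)\ge x\}$. Assume in addition that $|\mu|>1$ and that, for some $\alpha'>(1+\eps)^3/\pi$,
\begin{enumerate}
\item[\rm(H3)] $\varphi^+\ge e^{-\varphi^-}N/M-M$ on the support of $\mu$;
\item[\rm(H4)] $V(x)-V(1)\le(\ln x)/\alpha'+M$ for $1\le x\le|\mu|^{1/M}$.
\end{enumerate}
Then $\varphi^-(\infty)\le C$, with $C=C(\eps,M,\alpha')$.
\end{lemma}

\begin{proof}
Put $a=(1+\eps)^3/\pi<1/2$. For $v<u$, Lemma~\ref{lem:op}(i) gives
\begin{equation}\label{eq:slope}
\psi(u)-\psi(v)\le(1+\eps)\int k(x)f^+\bigl((v-x,u-x]\bigr)\,dx\le a(u-v)+C .
\end{equation}
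Since $f^+\le e^{-\psi}\mu$, the first claim follows from
\[
e^{\psi(\infty)}-1=\int e^\psi\psi'\le2\iint k(u-v)e^{\psi(u)-\psi(v)}\,du\,\mu(dv)\le C|\mu| .
\]

For the second claim, $f^+$ has mass at most $1$ to the left of $V(1)$ and bounded mass on unit intervals. So $\psi(V(1))\le2(\ell*f^+)(V(1))\le C$. Let $x_*=|\mu|^{1/M}$ and $\gamma=1-a/\alpha'>0$. By \eqref{eq:slope} and (H4), we have $\varphi^-(V(x))\le(1-\gamma)\ln x+C$ for $1\le x\le x_*$. Then (H3) and monotonicity give
\[
\varphi^+(u)\ge\min(N(u),x_*)^\gamma/C-C\qquad\text{for all }u .
\]
Therefore $|f^+|\le C\int_0^{|\mu|}\exp(-\min(x,x_*)^\gamma/C)\,dx$, which is bounded. Finally, $\varphi^-(\infty)\le2|f^+|+M$.
\end{proof}

\section{The threshold for independent weights}\label{app:iid}

Let $\varphi_t$ and $\varphi^\pm$ be the exponents of $\Gamma^t$ and $\Gamma^\pm$. Thus $\lambda s=\varphi^-(\infty)$ and $\lambda q=\delta(\infty)$. We abbreviate $y=e^u$ and $z=e^v$, and set
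\[
p_\mu(x)=\int ze^{-zx}\,\mu(dv).
\]
Let $S$ be a Poisson sum with exponent $\varphi$. On $(0,\infty)$, the variable $[W-S]_+$ has density $\E\,p(x+S)$. Moreover $\E\,p_\mu(x+S)=p_f(x)$ with $f=e^{-\varphi}\mu$. We will also use, for $K\ge0$,
\begin{equation}\label{eq:int}
\begin{aligned}
\int_K^\infty ye^{-(y+z)x}dx&=e^{-(y+z)K}\ell(u-v),\\
\int_K^\infty yzxe^{-(y+z)x}dx&\ge e^{-(y+z)K}k(u-v),
\end{aligned}
\end{equation}
with equality in the second line when $K=0$.

\subsection{Proof of Theorem~\ref{thm:all}}

Let $\mu$ be $\lambda$ times the law of $(\ln U)/\alpha-\ln Z$. Then $\lambda p=p_\mu$, so \eqref{eq:de} becomes $\varphi_{t+1}=\ell*(e^{-\varphi_t}\mu)$. In the limit,
\[
\varphi^\pm=\ell*f^\mp,\qquad(\varphi^\pm)'=k*f^\mp,\qquad\delta=\ell*(\delta m).
\]
The variable $(\ln U)/\alpha$ has density $\alpha e^{\alpha v}\mathbf 1_{\{v\le0\}}$. Hence $\mu(B)\le e^{\alpha h}\mu(B-h)$ for all $h>0$, and $\alpha_*\le\alpha$. Lemma~\ref{lem:key} gives $\rho(m)<\pi\alpha\le1$. Lemma~\ref{lem:op}(iii) with $B=0$ then gives $\delta=0$, so MP converges.

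Write $\varphi=\varphi^\pm$ and $f=f^\pm=m$. The upper bound on $\lambda s=|f|$ follows from Lemma~\ref{lem:size}. For the lower bound we use Landau's argument for tournament scores. Since $\ell(x)+\ell(-x)=1$, every Borel set $B$ satisfies $\int_B\varphi\,df\ge f(B)^2/2$, with equality for $B=\R$. The measure $f$ has no atoms, so $\varphi$ under $f$ is majorized by the identity function on $[0,|f|]$. Convexity of the exponential gives \cite{HLP}
\[
\lambda=\int e^\varphi\,df\le\int_0^{|f|}e^x\,dx=e^{\lambda s}-1 .
\]
This completes the proof.

\subsection{Proof of Theorem~\ref{thm:univ}(a) and (b)}

Fix $0<\eps\le\min(1/100,\alpha/2)$, to be taken small, and put $\kappa=(1-\eps)^2$. Constants may depend on $p$ and $\eps$, but not on $\lambda$.

\paragraph{Comparison with a mixture of exponentials.} By the smooth variation theorem \cite[Theorem~1.8.2]{BGT}, there is a smooth $g>0$ such that, as $v\to-\infty$,
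\[
g'(v)/g(v)\to\alpha,\qquad g(v)\int_0^\infty x^\alpha e^{-x}dx\sim e^{-v}p(e^{-v}).
\]
Take $v_0$ with $|g'/g-\alpha|\le\eps$ on $(-\infty,v_0]$, and let $\mu(dv)=\lambda g(v)\mathbf 1_{\{v\le v_0\}}dv$. Dominated convergence gives $p_\mu(x)\sim\lambda p(x)$ as $x\to\infty$. So there are $K,K'\ge2$ with
\begin{equation}\label{eq:comp}
\lambda p\ge(1-\eps)p_\mu\ \text{ on }[K,\infty),\qquad\lambda p\le(1+\eps)p_\mu\ \text{ on }[K',\infty).
\end{equation}
Lowering $v_0$ preserves the first inequality. We may thus fix $K$, then lower $v_0$ until $2Ke^{v_0}\le\eps$, and then fix $K'$.

\paragraph{Estimates valid for every $\alpha$.} By \eqref{eq:int} and \eqref{eq:comp},
\begin{equation}\label{eq:press}
(\varphi^\pm)'\ge\kappa\,k*f^\mp\qquad\text{on }(-\infty,v_0].
\end{equation}
Let $u\le v_0$, fix one choice of sign, and suppose $\varphi^\mp\le\varphi^\pm+H$ on $(-\infty,u]$. Multiply \eqref{eq:press} by $e^{\varphi^\pm}$ and integrate. Monotonicity of the exponents gives
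\[
e^{\varphi^\pm(u)}\ge\kappa e^{-H}\int_{v\le u}\bigl(\ell(u-v)-\tfrac12\bigr)\mu(dv)\ge e^{-H}N(u)/C .
\]
Set $B^\pm=\lambda\proba(S^\pm<K')$. Under the same assumption, Markov's inequality gives
\begin{equation}\label{eq:B}
B^\pm\le C\lambda e^{-\varphi^\pm(u)}\le C'e^H\lambda/N(u).
\end{equation}
For the upper sign we may take $H=0$ and $u=v_0$. Thus $B^+\le C$.

To verify (H2), split the law of $\Gamma^-$ on $(0,\infty)$ according to whether $W\ge K'$, and multiply by $\lambda$. The first part has density at most $(1+\eps)p_{f^+}$, and we let $\psi$ be its contribution to $\varphi^-$. The second part has mass at most $B^+$.

To verify (H1), let $\delta_t=|\varphi_{t+1}-\varphi_t|$. Consecutive iterates are ordered, so
\[
\delta_{t+1}(u)=\int_0^\infty ye^{-yx}\,\lambda\proba(W-x\text{ lies between }S^t\text{ and }S^{t+1})\,dx .
\]
Keep only $x\ge K$ and use \eqref{eq:int} and \eqref{eq:comp}. On $(-\infty,v_0]$ we obtain
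\[
\delta_{t+1}\ge\kappa\,\ell*\bigl(|e^{-\varphi_t}-e^{-\varphi_{t+1}}|\mu\bigr).
\]
By induction every $\delta_t$ is positive there. For odd $j\le t$, the right side is at least $\kappa\,\ell*(\delta_te^{-\varphi_j}\mu)$. Applying Lemma~\ref{lem:op}(ii) and letting $j\to\infty$ gives $\rho(f^+)\le1/\kappa$.

Hence (H1) and (H2) hold with $10\eps$ in place of $\eps$, and Lemma~\ref{lem:size} gives $\lambda s\le\ln\lambda+C$.

\paragraph{Part (a).} Choose $\eps$ so that $(1+\eps)\pi(\alpha+\eps)/\kappa<1$. By \eqref{eq:press} and Lemma~\ref{lem:key}, this number bounds $\rho((1+\eps)m)$. We have
\[
\delta(u)=\int_0^\infty ye^{-yx}\,\lambda\proba(S^-<W-x\le S^+)\,dx .
\]
If $W<K'$, the event in this integral forces $x<K'$ and $S^-<K'$. Therefore
\begin{equation}\label{eq:delta}
\delta\le(1+\eps)\,\ell*(\delta m)+B^-\min(1,K'e^u).
\end{equation}
With $B=\max(1,B^-)$, Lemma~\ref{lem:op}(iii) gives $\delta(u)\le CBe^{u/2}$. In particular $\delta\le C$ to the left of $u_1=v_0-2\ln B$. So \eqref{eq:B} applies with the lower sign and yields
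\[
B^-\le C\lambda e^{-\varphi^-(u_1)}\le C'B^{2(\alpha+\eps)}.
\]
Since $2(\alpha+\eps)<1$, it follows that $B$ is bounded. The same display now gives $\lambda s\ge\varphi^-(u_1)\ge\ln\lambda-C$. Finally, \eqref{eq:delta} and Lemma~\ref{lem:op}(i) give
\[
\lambda q=\delta(\infty)\le C\int_{-\infty}^{v_0}e^{v/2}\,m(dv)+B\le C'.
\]

\paragraph{Part (b).} Choose $\eps$ so that $\alpha'=\alpha-\eps>(1+10\eps)^3/\pi$. Integrating \eqref{eq:press} gives $\varphi^+\ge\frac\kappa2e^{-\varphi^-}N$ on $(-\infty,v_0]$, which is (H3). The bound $g'/g\ge\alpha'$ gives (H4). Lemma~\ref{lem:size} yields $\lambda s\le C$. Since $s+q\ge\proba(S^-=0)=e^{-\lambda s}$, the claim on $q$ follows.

\subsection{Proof of Theorem~\ref{thm:univ}(c)}

We keep the value of $\eps$ from part (b).

\paragraph{Every fixed point is unstable.} Let $\varphi$ be the exponent of any fixed point of \eqref{eq:de}, and let $f=e^{-\varphi}\mu$. The proofs of \eqref{eq:press}, \eqref{eq:B} and (H2)--(H4) apply with $\varphi^\pm=\varphi$. By \eqref{eq:B}, we have $\varphi(v_0)\ge\ln\lambda-C$. For large $\lambda$ this contradicts the second conclusion of Lemma~\ref{lem:size}, so (H1) must fail:
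\begin{equation}\label{eq:unstable}
\rho(f)>1+10\eps .
\end{equation}
Fix such a $\lambda$.

\paragraph{Two copies cannot be close without being equal.} Let $0\le\theta\le\eps$. Let $W'$ equal $W$ with probability $1-\theta$ and be an independent copy otherwise. Consider an exchangeable pair solving
\begin{equation}\label{eq:biv}
(\Gamma,\Gamma')\stackrel{\text{law}}=\Bigl(\bigl[W-\textstyle\sum_{i\le D}\Gamma_i\bigr]_+,\ \bigl[W'-\sum_{i\le D}\Gamma_i'\bigr]_+\Bigr),
\end{equation}
where the $(\Gamma_i,\Gamma_i')$ are i.i.d.\ copies of the pair. Put $\chi(x)=\min(x^2,1)$ and $\zeta=\E\chi(\Gamma-\Gamma')$. We claim that
\begin{equation}\label{eq:gap}
\zeta\notin(0,\zeta_0],\qquad\text{where }\zeta_0=(\eps^2e^{-\lambda}/\lambda)^2 .
\end{equation}

Suppose otherwise. Write $Y_i=\Gamma_i-\Gamma_i'$, $Y=\sum_iY_i$ and $\Sigma=\sum_i\min(\Gamma_i,\Gamma_i')$. Call $i$ \emph{leading} if $\sum_{j\ne i}|Y_j|\le\eps$, and let $\mathcal L$ be the event that some index is leading. On $\mathcal L$, the smaller of the two sums in \eqref{eq:biv} is at most $\Sigma+\eps$. If also $W=W'\ge\Sigma+K$, then the larger output is at least $1$. In that case $\chi(\Gamma-\Gamma')=\chi(Y)$ and $\min(\Gamma,\Gamma')\le W-\Sigma$.

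Define $Q(u)=\lambda\E[e^{-y\min(\Gamma,\Gamma')}\chi(\Gamma-\Gamma')]$, which is positive. For $u\le v_0$, \eqref{eq:comp} gives
\begin{equation}\label{eq:Q}
Q(u)\ge(1-\eps)\kappa\int\frac z{y+z}\,\E\bigl[\chi(Y)\mathbf 1_{\mathcal L}\,e^{-z\Sigma}\bigr]\,\mu(dv).
\end{equation}

Given the unordered pairs $\{\Gamma_i,\Gamma_i'\}$, the signs of the $Y_i$ are independent and fair. The conditional mean of $\chi(Y)\mathbf 1_{\mathcal L}$ is at least $(1-2\eps)^2\sum_{i\text{ leading}}\chi(Y_i)$. If $\sum_i|Y_i|\le1$, this follows from orthogonality. Otherwise at most one index is leading, and then $|Y|\ge1-2\eps$.

By the Mecke formula for Poisson processes,
\[
\E\sum_{i\text{ leading}}\chi(Y_i)e^{-z\Sigma}=Q(v)\,\E\Bigl[e^{-z\Sigma};\ \sum_j|Y_j|\le\eps\Bigr]\ge Q(v)\Bigl(e^{-\varphi(v)}-\frac{\lambda\sqrt\zeta}\eps\Bigr).
\]
Since $\varphi\le\lambda$ and $\zeta\le\zeta_0$, this is at least $(1-\eps)Q(v)e^{-\varphi(v)}$. Substituting in \eqref{eq:Q}, the function $\tilde Q=e^uQ$ satisfies $\tilde Q\ge(1-8\eps)\,\ell*(\tilde Qf)$ on $(-\infty,v_0]$. Lemma~\ref{lem:op}(ii) gives $\rho(f)\le(1-8\eps)^{-1}\le1+10\eps$. This contradicts \eqref{eq:unstable} and proves \eqref{eq:gap}.

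\paragraph{Accurate local rules give approximate fixed points.} Suppose that a sequence of local rules, indexed by $j$, has errors tending to $0$. For each $j$ we let $n\to\infty$ along a subsequence attaining the error, and then we let $j\to\infty$.

Let $\Gamma_G(i)$ be the decrease in the optimal weight when $i$ is deleted from $G$. Then $\Gamma_G(i)=[w_i-\vartheta_i]_+$, where $\vartheta_i\ge0$ does not depend on $w_i$. Almost surely, $i\in I^*$ exactly when $w_i>\vartheta_i$. Averaging the $j$th rule over $w_i$ thus gives a local approximation in $L^1$ of $\bar F(\vartheta_i)$, where $\bar F(x)=\proba(W>x)$. As $p>0$, the map $\bar F:[0,\infty]\to[0,1]$ is a homeomorphism. Inverting it gives local functions $\gamma_j\in[0,w_i]$ with $\gamma_j-\Gamma_G(i)\to0$ in probability.

If $i_1,\dots,i_D$ are the neighbors of $i$, telescoping gives the exact recursion \cite{GGW}
\[
\Gamma_G(i)=\Bigl[w_i-\sum_{r\le D}\Gamma_{G\setminus\{i,i_1,\dots,i_{r-1}\}}(i_r)\Bigr]_+ .
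\]
Condition on these neighbors, and restore the $r$ deleted nodes of the $r$th graph as isolated nodes. This does not change the $r$th term. The resulting graph has the law of $G$ conditioned on an event of probability $e^{-\lambda r}+o(1)$. Hence $\gamma_j$ approximates every term. On the weighted Poisson tree $T$, with subtrees $T_r$ at the children of the root, we conclude that
\begin{equation}\label{eq:approx}
\gamma_j(T)-\Bigl[W-\sum_{r\le D}\gamma_j(T_r)\Bigr]_+\longrightarrow0\qquad\text{in probability.}
\end{equation}

\paragraph{Interpolation.} Obtain $T^\theta$ from $T$ by resampling each weight independently with probability $\theta$. The function $\zeta_j(\theta)=\E\chi(\gamma_j(T)-\gamma_j(T^\theta))$, for $j\ge1$, is continuous because $\gamma_j$ is local, and it vanishes at $0$. The pairs $(\gamma_j(T),\gamma_j(T^{\theta}))$ are exchangeable and tight. By \eqref{eq:approx}, if $\theta_j\to\theta$, every subsequential limit of these pairs at $\theta_j$ solves \eqref{eq:biv}.

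For $\theta=\eps$, every solution has $\zeta>0$, because the root may be childless with its weight resampled. By \eqref{eq:gap}, $\zeta_j(\eps)>\zeta_0$ for all large $j$. We may then choose $\theta_j\le\eps$ with $\zeta_j(\theta_j)=\zeta_0$. A subsequential limit contradicts \eqref{eq:gap}. This proves the theorem.

\section{The threshold for degree-dependent weights}\label{app:deg}

We prove Theorem~\ref{thm:deg}. Let $P_j=e^{-\lambda}\lambda^j/j!$ and $u_j=-\ln\omega(j+1)$. A non-root node of the Poisson tree with $j$ children has an exponential weight of rate $e^{u_j}$. The exponents of the messages therefore satisfy $\varphi_{t+1}=\ell*F_t$, where $F_t$ puts mass $\lambda P_j(1-\varphi_t(u_j)/\lambda)^j$ at $u_j$ for each $j\ge0$. Define $F^\pm$ likewise from $\varphi^\pm$. Then
\[
\varphi^\pm=\ell*F^\mp,\qquad\delta=\ell*(\delta\tilde m),
\]
where $\tilde m$ puts mass $jP_j\int_0^1\bigl(1-(\varphi^-+\tau\delta)(u_j)/\lambda\bigr)^{j-1}d\tau$ at $u_j$.

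\paragraph{Reduction to Appendix~\ref{app:op}.} In this appendix $o(1)$ means $O(\lambda^{-a})$ for some $a=a(\eps)>0$, uniformly in $\omega$. Let
\[
\mathcal J=\bigl\{j:\ -(1+\eps/4)\sqrt{2\lambda\ln\lambda}\le j-\lambda\le\lambda^{0.6}\bigr\},
\]
and let $\mu$ put mass $\lambda P_j$ at $u_j$ for each $j\in\mathcal J$. Chernoff's bounds give $\sum_{j\notin\mathcal J}(\lambda+j)(P_j+P_{j+1})=o(1)$. For $j\in\mathcal J$, $|j'-j|\le1$ and $0\le x\le\lambda$, we have
\begin{equation}\label{eq:pois}
(1-x/\lambda)^{j'}=(1+o(1))e^{-x}+O(\lambda^{-3}).
\end{equation}
For $x\le\lambda^{1/4}$ this follows by expanding the logarithm, and for larger $x$ both sides are $O(\lambda^{-3})$.

Write $\nu\approx\nu'$ if each measure is at most $1+o(1)$ times the other plus a measure of mass $o(1)$. This implies $\rho(\nu)\le(1+o(1))\rho(\nu')+o(1)$. By \eqref{eq:pois}, we have $F^\pm\approx f^\pm$ and $\tilde m\approx m$. At the root, $s=P_0+\sum_jP_{j+1}(1-\varphi^+(u_j)/\lambda)^{j+1}$. Also, the root is never rejected if all its incoming limits $\Gamma^-$ vanish. Hence
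\begin{equation}\label{eq:root}
\lambda s=(1+o(1))\varphi^-(\infty)+o(1),\qquad s+q\ge e^{-\varphi^-(\infty)} .
\end{equation}

\paragraph{Part (c).} For odd $i$, let $\nu_i$ put mass $jP_j(1-\varphi_i(u_j)/\lambda)^{j-1}$ at $u_j$. The positive functions $\delta_t=|\varphi_{t+1}-\varphi_t|$ satisfy $\delta_{t+1}\ge\ell*(\delta_t\nu_i)$ for $t\ge i$. So $\rho(\nu_i)\le1$ by Lemma~\ref{lem:op}(ii). The $\nu_i$ increase to a measure $\nu\approx f^+$, which gives $\rho(f^+)\le1+o(1)$. This is (H1), with any fixed positive tolerance. Condition (H2) follows from $F^+\approx f^+$. Lemma~\ref{lem:size} and \eqref{eq:root} prove (c).

\paragraph{Part (a).} Now $u_j=\beta(j+1)$. Let $j_0=\min\mathcal J$ and
\[
A=\ln(\lambda/j_0)=(1+\eps/4+o(1))\beta_c/\pi .
\]
Add to $\mu$ the mass $\lambda P_{j_0}e^{-Ar}$ at $u_{j_0}-\beta r$, for each $r\ge1$. Stirling's formula gives $P_{j_0}\le C\lambda^{-1/2-(1+\eps/4)^2}$. The added mass is thus $o(1)$, and the relations $\approx$ remain valid. Since $P_j/P_{j-1}=\lambda/j$, we now have $\mu(B)\le e^A\mu(B-\beta)$. Lemma~\ref{lem:key} applies with $\kappa=1-o(1)$ and $\eta=o(1)$, and gives
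\[
\rho(\tilde m)\le(1+o(1))\frac{\pi A}{1-e^{-\beta}}+o(1)\le\frac{1+\eps/4}{1+\eps}+o(1)<1 .
\]
By Lemma~\ref{lem:op}(iii), $\delta=0$, so MP converges. Dropping the signs,
\[
e^{\varphi(\infty)}\ge\int e^\varphi\,(k*F)\,du\ge\frac12\int e^\varphi\,dF .
\]
If $\varphi(\infty)\le\ln\lambda$, the last integral is at least $(1-o(1))\lambda$ by \eqref{eq:pois}. In all cases $\varphi(\infty)\ge\ln(\lambda/3)$. Together with \eqref{eq:root} and (c), this proves (a).

\paragraph{Part (b).} We return to the original $\mu$. Condition (H3) follows from $\varphi^+=\ell*F^-$ and $F^-\approx f^-$. For (H4), put $N_j=\sum_{i\in\mathcal J,\,i\le j}\lambda P_i$. By Stirling's formula, for large $\lambda$, the inequality $N_j\le\lambda^{\eps/2}$ forces
\[
\lambda-j-1\ge(1-\eps/2)\sqrt{2\lambda\ln\lambda}.
\]
For such $j\in\mathcal J$,
\[
\ln\frac{N_{j+1}}{N_j}\ge\ln\frac\lambda{j+1}\ge(1-\eps/2)\frac{\beta_c}\pi .
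\]
Throughout $\mathcal J$ we have $0\le u_{j+1}-u_j\le(1-\eps)\beta_c$. Hence (H4) holds with $M\ge2/\eps$ and
\[
\alpha'=\frac{1-\eps/2}{\pi(1-\eps)}>\frac1\pi .
\]
Lemma~\ref{lem:size}, with a small enough tolerance, gives $\varphi^-(\infty)\le C$. Both claims now follow from \eqref{eq:root}.

\section{Convergence on arbitrary trees}\label{app:tree}

We prove Theorem~\ref{thm:girth}. Assume $\alpha\le1/4$, and put
\[
g(v)=\alpha e^{\alpha v}\mathbf 1_{\{v\le0\}},\qquad r=\lceil1/(2\alpha)\rceil,\qquad L=t-r .
\]
By enlarging $C_\alpha$ we may assume $L\ge1$.

\paragraph{Expansion over paths.} Root the ball at its center $o$. Let each node at depth $t$ independently send its weight with probability $\theta$, and $0$ otherwise. Every other node $x$ computes $\Gamma_x=[w_x-\sum_y\Gamma_y]_+$, where $y$ runs over its children. Then $\varphi_x(u)=1-\E\exp(-e^u\Gamma_x)$ satisfies
\[
\varphi_x=\ell*f_x,\qquad f_x=g\prod_y(1-\varphi_y),
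\]
except that $f_x=\theta g$ at depth $t$. The values $\theta=0$ and $\theta=1$ give the beliefs $b_o^{t-1}$ and $b_o^t$, and $\proba(\Gamma_o>0)=\int f_o$. So the probability that $o$ is undecided is at most $\sup_\theta|\partial_\theta\int f_o|$.

For a descending path $o=x_0,x_1,\dots,x_t$, set $h_t=g$ and
\[
h_i=g\prod_{y\text{ child of }x_i,\ y\ne x_{i+1}}(1-\varphi_y)\qquad(i<t).
\]
By the chain rule,
\[
\Bigl|\partial_\theta\int f_o\Bigr|=\sum_{x_0,\dots,x_t}\int\prod_{i\le t}h_i(u_i)\prod_{i<t}\ell(u_i-u_{i+1})\,du .
\]
Bound the last $r$ factors $h_i$ by $g$. For $0\le a<1-\alpha$ we have $\ell*(ge^{a\,\cdot})(u)\le C_{a,\alpha}e^{(a+\alpha)u}$. Integrating the last $r$ variables thus gives at most $C_\alpha e^{u_L/2}$, since $u_L\le0$. Using $\ell(v)=e^{v/2}c(v)$ and $u_0\le0$, the derivative is at most $C_\alpha\Delta^{r-1}\mathcal Z$, where
\[
\mathcal Z=\sum_{x_0,\dots,x_{L+1}}\int\prod_{i\le L}h_i(u_i)\prod_{i<L}c(u_i-u_{i+1})\,du .
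\]
It suffices to show $\mathcal Z\le\Delta(C_0\alpha)^L$ for an absolute constant $C_0$. Assume $\mathcal Z>0$, and let $\langle\cdot\rangle$ denote the average over $(x_i)$ and $(u_i)$ with the weights defining $\mathcal Z$.

\paragraph{Rescaling the path.} For $H>0$, put $D_y(u,H)=\varphi_y(u)-\varphi_y(u-H)\in[0,1]$. We have
\[
g(u-H)\ge e^{-\alpha H}g(u),\qquad1-\varphi_y(u-H)\ge e^{D_y(u,H)}(1-\varphi_y(u)).
\]
Replacing every $u_i$ by $u_i-H$ leaves $\mathcal Z$ unchanged. By Jensen's inequality, the sum of $D_y(u_i,H)$ over all $i\le L$ and all children $y\ne x_{i+1}$ of $x_i$ has average at most $\alpha H(L+1)$. Restoring the children on the path,
\begin{equation}\label{eq:virial}
\Bigl\langle\sum_{i<L}\ \sum_{y\text{ child of }x_i}D_y(u_i,H)\Bigr\rangle\le L(1+2\alpha H).
\end{equation}

\paragraph{Counting the choices.} Every node $y$ satisfies, for $v\le-1/\alpha$,
\[
\varphi_y(v)\le(\ell*g)(v)\le\frac{\pi\alpha}{\sin\pi\alpha}\,e^{\alpha v}\le\frac12 .
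\]
Let $i\le L$ and $u\le0$. For $v\in[u-2/\alpha,u-1/\alpha]$, it follows that $f_{x_i}(v)\ge h_i(v)/2\ge e^{-2}h_i(u)/2$. On the same interval, $\ell(u-v)-\ell(u-3/\alpha-v)\ge1/2$. Integrating gives
\[
h_i(u)\le30\alpha\,D_{x_i}(u,3/\alpha).
\]
Also $h_i(u+v)\le e^{\alpha v}h_i(u)$ for $v\ge0$. Thus, for $i<L$ and every real $v$,
\[
h_{i+1}(u_i+v)\le30\alpha\,e^{\alpha|v|}D_{x_{i+1}}(u_i,3/\alpha+|v|).
\]
Define the following function of $(x_i,u_i)$ alone:
\[
O_i=30\alpha\int c(v)e^{\alpha|v|}\sum_{y\text{ child of }x_i}D_y(u_i,3/\alpha+|v|)\,dv .
\]
Insert the last bound for $h_1,\dots,h_L$, together with $h_0\le g$. Summing over $x_{L+1}$ costs a factor $\Delta$. Summing and integrating over $(x_{i+1},u_{i+1})$, from the far end, produces exactly $O_i$. Therefore
\[
\mathcal Z\,\Bigl\langle\prod_{i<L}O_i^{-1}\Bigr\rangle\le\Delta .
\]
On the other hand, \eqref{eq:virial} gives $\langle\sum_{i<L}O_i\rangle\le C_0\alpha L$, with $C_0=30\int c(v)e^{|v|/4}(7+|v|)\,dv$. By Jensen's inequality, $\langle\prod_iO_i^{-1}\rangle\ge(C_0\alpha)^{-L}$. Hence $\mathcal Z\le\Delta(C_0\alpha)^L$, and the theorem holds with $\alpha_0=1/(2C_0)$.

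\end{document}
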